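\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\eps}{\varepsilon}
\newtheorem{proposition}{Proposition}

\title{A Short Unified Proof of the Chi-Square Limits of Residual-Based
Conditional Independence Tests for Categorical and Ordinal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ankan and Textor test conditional independence (CI) of categorical and ordinal
variables with three quadratic forms in products of residuals. Their main result
is that each form is asymptotically chi-square under the null. Existing proofs
of such limits account for the fitted models by a sandwich variance and the
delta method, by conditional bounds on cross terms, or by sample splitting. Here
we give one short proof for all three statistics that needs none of these
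devices. We sum over the cells of the contingency table instead of the
observations. The fitted residuals then become finitely many convergent
coefficients, an elementary inequality bounds their bias, and the central limit
theorem finishes the argument. The proof covers the M-estimators of the original
result, and more generally any two consistent estimators whose errors have
product $o_P(n^{-1/2})$.
\end{abstract}

\section{Introduction}

A test is easier to trust when its null distribution is easy to derive. This
matters for CI tests, which are run in large numbers when a causal graph is
checked against data or learned from it. For categorical and ordinal data,
\citet{ankan2023} proposed a test that is easy to describe: fit models for $X$
given $Z$ and $Y$ given $Z$, multiply the residuals, and apply Hotelling's
statistic to the products. Their Propositions 1--3 give its chi-square limit
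for the three combinations of variable types.

The derivation is more involved than the test. Every residual depends on the
whole sample through the fitted model, so the products are not independent, and
one has to show that this dependence does not affect the limit. We would like a
proof of this fact to be
\begin{enumerate}
\item \emph{elementary}, using no asymptotic theory beyond the central limit
theorem, Slutsky's lemma and continuous mapping;
\item \emph{unified}, treating ordinal and categorical variables together; and
\item \emph{faithful to the test}, in which the same observations are used for
fitting and for testing.
\end{enumerate}

This paper gives such a proof. Observations in the same cell of the contingency
table have the same residuals, however these were fitted. The sum of the
products is therefore a linear combination of the cell frequencies. Its
fluctuation is controlled as soon as the coefficients converge, and under CI its
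bias is at most the product of the two estimation errors.
Appendix~\ref{app:main} carries this out in two paragraphs, and
Appendix~\ref{app:m} checks in one more that M-estimators are accurate enough.

\section{Background \& related work}

Our setting is that of \citet{ankan2023}. The variables $X$ and $Y$ have levels
$1,\dots,k$ and $1,\dots,r$, with $k,r\ge 2$. The vector $Z$ consists of
categorical or ordinal variables and so defines finitely many strata, of which
we keep those with $p(z)>0$. A \emph{cell} is a triple $c=(x,y,z)$, and
$X\ci Y\mid Z$ means that $p(c)=p(z)\,p(x\mid z)\,p(y\mid z)$. We observe
independent draws $c_1,\dots,c_n$ from a fixed $p$ and write $f(c)$ for the
fraction that equal $c$. Cells with $p(c)=0$ are almost surely empty and are left
out of sums over $c$. By the central limit theorem,
\begin{equation}\label{eq:G}
G(c):=\sqrt n\,\bigl(f(c)-p(c)\bigr)=O_P(1).
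\end{equation}
Here $O_P(1)$ means bounded in probability, $o_P(1)$ means tending to zero in
probability, and $\Rightarrow$ will denote convergence in distribution. We write
$|a|$ for the largest absolute entry of $a$, and $a\otimes b$ for the Kronecker
product, which for vectors lists all products $a_jb_l$. Thus
$|a\otimes b|=|a|\,|b|$.

Earlier proofs for statistics of this kind are of three types. First,
\emph{M-estimation proofs} stack the estimating equations of both models with
equations for the moments of the residual products. They invoke joint asymptotic
normality, compute a sandwich covariance matrix, and apply the delta method.
\citet{li2010} used this method for two ordinal variables, and
\citet{ankan2023} adapted it to each of their three statistics.

Second, \emph{expansion proofs} write each fitted residual as a true residual
plus an error, which splits the sum of products into four terms. In the proof of
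\citet[Theorem~6]{shah2020} for the generalised covariance measure, one term is
asymptotically normal, one is a product of errors, and the two cross terms are
bounded conditionally on the data used for one of the fits. Consistency of the
variance estimate takes a further argument. This is the closest earlier proof,
and our rate condition below is taken from it. It allows continuous $Z$, and the
method extends to dummy-coded variables \citep{scheidegger2022}. It is stated
for observed-minus-expected residuals, which ordinal residuals in general are
not.

Third, \emph{cross-fitting proofs} obtain independence by fitting and evaluating
the models on different folds \citep{chernozhukov2018}. \citet{averin2026}
derive chi-square limits in this way for quadratic forms in residual products,
including those of categorical variables. Their statistic is a cross-fitted one
and so differs from the statistic studied here.

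The ingredients of our proof are known. Separating a centred average from a bias
of product form is standard in doubly robust estimation; see \citet{kennedy2022}
for a review. That products of true residuals have mean zero under CI goes back
to \citet{daudin1980}, and arguing through cell frequencies is classical for
chi-square tests \citep[e.g.,][]{birch1964}. Our contribution is to notice that,
for this test, these ingredients already make a complete proof. No result of the
papers cited in this section is assumed below.

\section{Proof development}

We first put the two kinds of residual into one form, which makes the three
statistics instances of a single one. We then state their limits and check the
required condition for M-estimators.

\subsection{Residual}

Let $\hat p(\cdot\mid z)$ be a fitted distribution of $X$ in stratum $z$. For
ordinal $X$, the test uses the residual
$\hat p(X<x\mid z)-\hat p(X>x\mid z)$ of \citet{li2012}, who also express it as
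an expected sign. For categorical $X$, it uses the $k-1$ residuals
$\mathbb I(x=j)-\hat p(j\mid z)$, $j<k$. With
$e(x)=(\mathbb I(x=1),\dots,\mathbb I(x=k-1))^T$, both are given by
\[
\hat u(x,z)=\sum_{x'=1}^k s(x,x')\,\hat p(x'\mid z),
\qquad
s(x,x')=
\begin{cases}
\operatorname{sign}(x-x') & \text{if $X$ is ordinal},\\
e(x)-e(x') & \text{if $X$ is categorical}.
\end{cases}
\]
The proof uses only two properties of $s$:
\begin{equation}\label{eq:s}
s(x,x')=-s(x',x),\qquad |s(x,x')|\le 1 .
\end{equation}
We define the residual $\hat v(y,z)$ of $Y$ in the same way, and collect the
products of residuals in the vector
\[
\hat w(c)=\hat u(x,z)\otimes\hat v(y,z)\in\mathbb R^m .
\]
The symbols $u,v,w$ denote the same functions computed from the true conditional
distributions.

\subsection{Test statistic}

The sum of the vectors $\hat w(c_i)$ and their sample covariance matrix are
\begin{equation}\label{eq:d}
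d=n\sum_c f(c)\,\hat w(c),
\qquad
\hat\Sigma_d=\sum_c f(c)\,\hat w(c)\hat w(c)^T-\frac{dd^T}{n^2},
\end{equation}
and the test statistic is
\[
Q=\frac1n\,d^T\hat\Sigma_d^{-1}d .
\]
Its value when $\hat\Sigma_d$ is singular does not affect the limit, and neither
does using the divisor $n-1$ in the covariance. We measure the estimation errors
by
\[
\eps_X=\max_z\sum_x\bigl|\hat p(x\mid z)-p(x\mid z)\bigr|,
\qquad
\eps_Y=\max_z\sum_y\bigl|\hat p(y\mid z)-p(y\mid z)\bigr|,
\]
and assume the following in Propositions \ref{prop:1}--\ref{prop:3}.
\begin{enumerate}
\item[(A)] Each of $\eps_X$, $\eps_Y$ and $\sqrt n\,\eps_X\eps_Y$ is $o_P(1)$.
\item[(B)] The matrix $\Sigma=\sum_c p(c)\,w(c)w(c)^T$ is invertible.
\end{enumerate}
Condition (A) is weaker than the M-estimator assumption of \citet{ankan2023}, as
Proposition~\ref{prop:m} will show. Condition (B) is also needed in their
proofs, which invert this matrix.

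If both variables are ordinal, then $m=1$ and $Q$ is their statistic $Q_1$.

\begin{proposition}\label{prop:1}
Under $X\ci Y\mid Z$, we have $Q_1\Rightarrow\chi^2(1)$.
\end{proposition}

If $X$ is categorical and $Y$ is ordinal, then $m=k-1$ and $Q$ is their $Q_2$.

\begin{proposition}\label{prop:2}
Under $X\ci Y\mid Z$, we have $Q_2\Rightarrow\chi^2(k-1)$.
\end{proposition}

If both are categorical, then $m=(k-1)(r-1)$ and $Q$ is their $Q_3$.

\begin{proposition}\label{prop:3}
Under $X\ci Y\mid Z$, we have $Q_3\Rightarrow\chi^2\bigl((k-1)(r-1)\bigr)$.
\end{proposition}

\begin{proof}
All three say that $Q\Rightarrow\chi^2(m)$. This follows on substituting
$f=p+G/\sqrt n$ into \eqref{eq:d}; Appendix~\ref{app:main} gives the full
argument.
\end{proof}

\subsection{Conditional probability model}

\citet{ankan2023} fit each conditional distribution with a smooth M-estimator
and leave the usual regularity conditions implicit. We spell these out for $X$;
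the case of $Y$ is identical. The model $p_\theta(x\mid z)$,
$\theta\in\mathbb R^q$, equals $p(x\mid z)$ at some $\theta_0$ and is
differentiable there. The estimating function $\psi(c,\theta)\in\mathbb R^q$ is
differentiable at $\theta_0$, and
\[
\sum_c p(c)\,\psi(c,\theta_0)=0,
\qquad
J=\sum_c p(c)\,\partial_\theta\psi(c,\theta_0)\ \text{ is invertible}.
\]
The fit is $\hat p=p_{\hat\theta}$, where $\hat\theta$ is consistent for
$\theta_0$ and solves $\sum_i\psi(c_i,\hat\theta)=0$ with probability tending to
one.

\begin{proposition}\label{prop:m}
Such an M-estimator has $\eps_X=O_P(n^{-1/2})$. Hence (A) holds when both models
are fitted in this way.
\end{proposition}

\begin{proof}
One linearisation of the estimating equation suffices; see
Appendix~\ref{app:m}.
\end{proof}

Propositions \ref{prop:1}--\ref{prop:m} together give the original result in
full.

The requirement that both models be correct cannot be dropped, from our statement
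or from the original one. Let $X$ and $Z$ be independent fair bits, and let $Y$
be $Z$ flipped independently with probability $1/4$. Fit $X$ by its stratum means
and $Y$, wrongly, by its overall mean. The residuals of $X$ sum to zero in each
stratum, so $d$ is the same as if $Y$ had also been fitted by stratum means.
Appendix~\ref{app:main} therefore gives $d/\sqrt n\Rightarrow\mathcal N(0,3/64)$.
But all residuals tend to $\pm1/2$, so $\hat\Sigma_d$ tends to $1/16$ and
$Q_1\Rightarrow\frac34\chi^2(1)$. \citet{niu2022} discuss this kind of
conservativeness for a related test.

\subsection{Relationship to the earlier approaches}

The only place where we use CI is the inequality
\begin{equation}\label{eq:bias}
\Bigl|\sum_c p(c)\,\hat w(c)\Bigr|\le\eps_X\eps_Y ,
\end{equation}
proved in Appendix~\ref{app:main}. It holds for every pair of fitted
distributions, so it does not matter how they depend on the data. This is why we
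need neither the conditioning of expansion proofs nor the folds of cross-fitting
proofs. No cross terms appear, and the covariance estimate converges by
continuity.

Compared with M-estimation proofs, we need no limit distribution for
$\hat\theta$, no third or fourth moments of the products, and no derivative of a
matrix square root. Inequality \eqref{eq:bias} also accounts for a step left
implicit by \citet{ankan2023}, whose sandwich calculation differentiates only
with respect to the moment parameters. The model parameters can be ignored there
because, by \eqref{eq:bias}, the mean product has derivative zero with respect to
them at the true values.

\section{Applications}

We record two extensions. Neither is needed for the results above.

\subsection{Maximum likelihood}

For maximum likelihood fits, such as the logistic and proportional odds
regressions of \citet{ankan2023}, one need not assume smoothness,
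identifiability or consistency. It is enough that the model contains the truth
and that the maximum is attained with probability tending to one.

\begin{proposition}\label{prop:ml}
If $\prod_i\hat p(x_i\mid z_i)\ge\prod_i p(x_i\mid z_i)$ with probability
tending to one, then $\eps_X=O_P(n^{-1/2})$.
\end{proposition}

\begin{proof}
This is the standard Hellinger argument for maximum likelihood
\citep[cf.][]{vandegeer1993}, applied to a finite table; see
Appendix~\ref{app:ml}.
\end{proof}

\subsection{General conditioning variables}

M-estimation proofs also apply to continuous covariates, as in \citet{li2010}.
Ours does too, at the cost of one Taylor expansion. Let $\theta$ now collect the
parameters of both models, and read the sum in (B) as an expectation.

\begin{proposition}\label{prop:general}
Let $Z$ be arbitrary. Suppose that $p_\theta(x\mid z)$ and $p_\theta(y\mid z)$
are correct at $\theta_0$ and twice continuously differentiable in $\theta$ on a
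ball around it, with first derivatives bounded by $L(z)$ and second derivatives
by $L(z)^2$, where $\mathbb E[L(Z)^2]<\infty$. If
$\hat\theta-\theta_0=O_P(n^{-1/2})$, (B) holds and $X\ci Y\mid Z$, then
$Q\Rightarrow\chi^2(m)$.
\end{proposition}

\begin{proof}
The finitely many parameters take the place of the finitely many cells; see
Appendix~\ref{app:general}.
\end{proof}

\section{Conclusion}

We have derived the three chi-square limits of \citet{ankan2023} from one
inequality and the central limit theorem. The proof (1) uses only the
antisymmetry and boundedness in \eqref{eq:s}, so that ordinal and categorical
variables need no separate treatment, and (2) uses nothing about the estimators
except the size of their errors.

Like the original result, ours concerns a fixed distribution as $n\to\infty$,
and says nothing about conditioning sets that grow with $n$. It applies to random
forests whenever they satisfy (A), but we have not shown that any particular
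forest does.

\appendix
\section{Proofs of propositions}

\subsection{Proof for propositions \ref{prop:1}--\ref{prop:3}}\label{app:main}

We first prove \eqref{eq:bias}. By \eqref{eq:s}, $|\hat u|\le1$ and
$\sum_x\hat p(x\mid z)\,\hat u(x,z)
=\sum_{x,x'}s(x,x')\,\hat p(x\mid z)\,\hat p(x'\mid z)=0$. Hence
\[
a(z):=\sum_x p(x\mid z)\,\hat u(x,z)
=\sum_x\bigl(p(x\mid z)-\hat p(x\mid z)\bigr)\,\hat u(x,z)
\]
satisfies $|a(z)|\le\eps_X$. Likewise $b(z):=\sum_y p(y\mid z)\,\hat v(y,z)$
satisfies $|b(z)|\le\eps_Y$. By CI,
\[
\sum_c p(c)\,\hat w(c)=\sum_z p(z)\;a(z)\otimes b(z),
\]
and \eqref{eq:bias} follows. The special case $\hat p=p$ shows that the
independent vectors $w(c_i)$ have mean zero, and so have covariance $\Sigma$.

Now substitute $f=p+G/\sqrt n$ into \eqref{eq:d}:
\[
\frac{d}{\sqrt n}=\sum_c G(c)\,\hat w(c)+\sqrt n\sum_c p(c)\,\hat w(c).
\]
The second term is $o_P(1)$ by \eqref{eq:bias} and (A). The first is a finite
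sum in which $G(c)=O_P(1)$ by \eqref{eq:G} and $\hat w(c)=w(c)+o_P(1)$ by (A).
Therefore, by the central limit theorem,
\[
\frac{d}{\sqrt n}=\sum_c G(c)\,w(c)+o_P(1)
=\frac1{\sqrt n}\sum_{i=1}^n w(c_i)+o_P(1)\Rightarrow\mathcal N(0,\Sigma).
\]
Since $f\to p$, $\hat w\to w$ and $d/n\to0$ in probability, \eqref{eq:d} also
gives $\hat\Sigma_d\to\Sigma$ in probability. By (B), Slutsky's lemma and
continuous mapping, $Q\Rightarrow N^T\Sigma^{-1}N$ with
$N\sim\mathcal N(0,\Sigma)$. This limit is $\chi^2(m)$. \qed

\subsection{Proof for proposition \ref{prop:m}}\label{app:m}

We use the usual linearisation \citep[cf.][Chapter~5]{vandervaart1998}. Put
$h=\hat\theta-\theta_0=o_P(1)$. Expanding each of the finitely many functions
$\psi(c,\cdot)$ at $\theta_0$ and using $f\to p$, we have, with probability
tending to one,
\[
0=\sum_c f(c)\,\psi(c,\hat\theta)
=\frac1{\sqrt n}\sum_c G(c)\,\psi(c,\theta_0)+Jh+o_P(1)\,|h| .
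\]
Multiplying by $J^{-1}$ gives $|h|\le O_P(n^{-1/2})+o_P(1)\,|h|$, so
$h=O_P(n^{-1/2})$. As the model is differentiable at $\theta_0$, also
$\eps_X=O_P(n^{-1/2})$. If the same holds for $Y$, then
$\sqrt n\,\eps_X\eps_Y=O_P(n^{-1/2})$, and (A) follows. \qed

\subsection{Proof for proposition \ref{prop:ml}}\label{app:ml}

On cells with $p(c)>0$, put $g(c)=\sqrt{\hat p(x\mid z)/p(x\mid z)}-1$, and let
$H=(\sum_c p\,g^2)^{1/2}$. Since $g\ge\log(1+g)$, the likelihood inequality
gives $\sum_c f g\ge0$. Since the fitted probabilities sum to one,
$\sum_c p\,(1+g)^2\le1$, that is, $H^2\le-2\sum_c p\,g$. By the Cauchy--Schwarz
inequality, with probability tending to one,
\[
H^2\le 2\sum_c(f-p)\,g
\le\frac{2H}{\sqrt n}\Bigl(\sum_c\frac{G(c)^2}{p(c)}\Bigr)^{1/2}.
\]
So $H$, and with it each $g(c)$, is $O_P(n^{-1/2})$. Wherever $p(x\mid z)>0$, it
follows that $\hat p(x\mid z)-p(x\mid z)=p(x\mid z)\,g\,(2+g)=O_P(n^{-1/2})$.
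The fitted mass on the remaining levels is then $O_P(n^{-1/2})$ as well, because
both distributions sum to one. \qed

\subsection{Proof for proposition \ref{prop:general}}\label{app:general}

Write $P_n$ for the sample average and $P$ for integration over $(X,Y,Z)$ with
the fitted functions held fixed. Put $h=\hat\theta-\theta_0$ and let $C$ denote
constants. We work on the event that $\hat\theta$ lies in the ball, whose
probability tends to one. As before,
\[
d/\sqrt n=\sqrt n\,(P_n-P)\hat w+\sqrt n\,P\hat w .
\]
The first paragraph of Appendix~\ref{app:main}, applied at each $z$, gives
$Pw=0$ and $P\hat w=P(a\otimes b)$ with $|a|,|b|\le CL|h|$. So the second term is
at most $C\sqrt n\,|h|^2P(L^2)=o_P(1)$ in norm.

The residuals are bounded by one and linear in the fitted probabilities. Taylor's
theorem therefore gives $|\hat w-w|\le CL|h|$ and
$|\hat w-w-\dot wh|\le CL^2|h|^2$, where $\dot w$ is the derivative of the
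residual product at $\theta_0$ and $|\dot w|\le CL$. By the law of large numbers,
\[
\sqrt n\,\bigl|(P_n-P)(\hat w-w)\bigr|
\le C\sqrt n\,|h|\,\bigl|(P_n-P)\dot w\bigr|+C\sqrt n\,|h|^2\,(P_n+P)(L^2)
=o_P(1).
\]
Thus $d/\sqrt n=\sqrt n\,P_nw+o_P(1)\Rightarrow\mathcal N(0,\Sigma)$. Finally,
$|P_n(\hat w\hat w^T-ww^T)|\le2P_n|\hat w-w|\le C|h|\,P_nL=o_P(1)$, so
$\hat\Sigma_d\to\Sigma$ in probability. We conclude as in
Appendix~\ref{app:main}. \qed

\end{document}
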